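\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\im}{\operatorname{Im}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A L\"owner-type theorem for the multiplier equation of utility-based shortfall risk projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
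Projection onto a utility-based shortfall risk (UBSR) constraint reduces to a scalar equation $H(\rho)=0$ for the Lagrange multiplier. For a quadratic loss, this is the secular equation of trust-region methods. We determine all losses for which the same is true. The function $H$ is a positive mixture of the kernels $(\rho+t)^{-2}$, up to a constant and for every input, if and only if the marginal loss has an operator monotone inverse on $(0,\infty)$. This class contains the exponential losses and the power losses of exponent at least two. Positivity is moreover automatic: it holds as soon as $H$ continues analytically to the slit plane for every input. More generally, we find for each loss the largest sector to which $H$ always continues. The proof follows the characteristics of Burgers' equation in complex time. As an application, we obtain globally convergent projection methods of every even order, with two-sided error certificates and a contraction bound that is independent of the loss in this class, the sample size and the data.
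\end{abstract}

\section{Introduction}

Utility-based shortfall risk (UBSR) measures a financial position by the capital needed to bring its expected loss down to a level $\lambda$ \citep{FS}. For $m$ scenarios and a convex loss function $l$, the acceptable loss vectors form the set
\[
\mathcal Z=\Big\{\bs z\in\R^m:\ \frac1m\sum_{i=1}^m l(z_i)\le\lambda\Big\}.
\]
\citet{XLJ} solve UBSR portfolio problems by a splitting method that projects onto $\mathcal Z$ in each iteration. They eliminate the primal variables from the optimality conditions of the projection and apply Newton's method to the remaining equation $H(\rho)=0$ for the multiplier. They show that $H$ is convex when $3(l'')^2\ge l'l'''$, and use the convexity of $l'$ for the inner solves.

For $l(u)=\frac12(u_+)^2$, they compute $H$ explicitly and find a constant plus a double pole on the negative axis. This is the simplest case of the \textit{secular equation}
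\begin{equation}\label{eq:TR}
\sum_j\frac{\mu_j}{(\rho+t_j)^2}=\text{constant},\qquad \mu_j>0,\quad t_j>0,
\end{equation}
which governs convex trust-region subproblems and projection onto ellipsoids \citep{MS}. The form \eqref{eq:TR} carries much more information than convexity. It yields globally convergent methods of higher order \citep{GRT} and two-sided bounds from quadrature \citep{GvM}. For other losses, $H$ is defined implicitly, and there is no matrix whose eigenvalues could supply the $t_j$. We ask: \emph{for which losses is $H(\rho)=0$ nevertheless a secular equation, if the spectrum is allowed to be continuous?}

The answer is that $h=(l')^{-1}$ must exist on $(0,\infty)$ and be operator monotone, and that this suffices (Theorem~\ref{thm:secular}). We deduce it from a result on the singularities of $H$. For $0<\gamma\le1$, the function $H$ continues to the sector $|\arg\rho|<\gamma\pi$ for every input if and only if $h(w^\gamma)$ is operator monotone in $w$ (Theorem~\ref{thm:main}). No sign or growth condition is placed on the continuation. Hence a loss either produces a secular equation for every input, or produces a nonreal singularity for some input with a single scenario. In the first case, we construct bracketing methods that reduce the logarithmic width $d$ of any bracket to at most $\min\{d/2,d^{n+1}\}$, using one proximal evaluation and $n$ derivatives, for any odd $n$ (Theorem~\ref{thm:alg}).

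Earlier work on the multiplier equation concerns its regularity and convexity. \citet{FGH} treat general closed convex functions, and \citet{WLX} treat $\ell_p$ balls; see Table~\ref{tab:comp}. The results closest to ours concern special functions. \citet{KJC} represent $W(\rho)/\rho$ as a Stieltjes transform, where $W$ is the Lambert function. \citet{Ml} and \citet{LP} do the same for certain powers of the Fuss--Catalan generating functions. In our language, these results verify condition (b) of Theorem~\ref{thm:main}, with $\gamma=1$, for the exponential and power losses. Operator monotone inverse functions were also studied by \citet{An} and \citet{Uc}. We are not aware of an earlier criterion for general losses, or of any converse of the kind proved here.

\begin{table}[t]
\centering\small
\caption{Results on the multiplier equation of a sublevel set projection.}\label{tab:comp}
\begin{tabular}{P{85pt}P{100pt}P{115pt}P{110pt}}
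\toprule
Reference & Functions & Structure of $H$ & Root finding\\
\midrule
\citet{FGH} & Closed convex & Monotone; conditions for semismoothness & Semismooth Newton\\
\hline
\citet{WLX} & $|u|^p/p$ & Data-dependent derivative bounds & Newton with backtracking\\
\hline
\citet{XLJ} & $3(l'')^2\ge l'l'''$, or $\frac12(u_+)^2$ & Convex & Newton or bisection\\
\hline
This paper & $(l')^{-1}$ operator monotone & Secular; the condition is also necessary & Global brackets of every even order\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the problem and states the classical theorems that we use. Section~\ref{sec:cont} proves the continuation theorem. Section~\ref{sec:secular} characterizes the secular case and treats common losses. Section~\ref{sec:alg} develops the bracketing methods.

\noindent\textbf{Notation.} Vectors are written in boldface, $u_+=\max\{u,0\}$, and $L(\bs z)=\sum_i l(z_i)$. For $0<\gamma\le1$, we put $D_\gamma=\{\rho\in\C\setminus\{0\}:|\arg\rho|<\gamma\pi\}$ and $D_\gamma^+=\{\rho\in D_\gamma:\im\rho>0\}$. Thus $D_1=\C\setminus(-\infty,0]$. The set $D_\gamma^+\cup(0,\infty)$ is convex, and $D_\gamma$ is star-shaped about $1$. Subscripts $\rho$ and $x$ denote partial derivatives. Measures are positive unless stated otherwise.

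\section{Preliminaries}\label{sec:prelim}

This section defines the multiplier equation and recalls three tools: L\"owner's theorem, the cross theorem and Gauss--Radau quadrature.

\subsection{Projection Problem Formulation}

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The loss $l:\R\to\R$ is convex, nondecreasing, differentiable and not affine, and $\inf l<\lambda$.
\end{assumption}

Then $l'$ is continuous, and $J=\{x:l'(x)>0\}$ is an interval $(a,\infty)$ with $a\ge-\infty$. For $\rho\ge0$ and $x\in\R$, define $u$, $v$ and $F$ by
\begin{equation}\label{eq:prox}
u(\rho,x)+\rho\,l'(u(\rho,x))=x,\qquad v=l'(u),\qquad F=l(u).
\end{equation}
Thus $u(\rho,\cdot)$ is the proximal map of $\rho l$. For $\bs x\in\R^m$, let $\bs u(\rho)$ have components $u(\rho,x_i)$, and let
\[
H(\rho)=L(\bs u(\rho))-m\lambda=\sum_{i=1}^mF(\rho,x_i)-m\lambda .
\]
If $\bs x\notin\mathcal Z$, the KKT conditions show that its projection onto $\mathcal Z$ is $\bs u^*=\bs u(\rho^*)$, where $\rho^*>0$ is the root of $H$. Our $\rho$ is the multiplier of \citet{XLJ} divided by $m$.

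\begin{lemma}\label{lem:basic}
For each $x$, the functions $u$ and $v$ are nonincreasing in $\rho$, and $0\le v\le l'(x)$, with $v>0$ if $x\in J$. Moreover,
\begin{equation}\label{eq:lip}
0\le u(\rho_1,x)-u(\rho_2,x)\le(\rho_2-\rho_1)\,v(\rho_1,x)\qquad(0\le\rho_1\le\rho_2).
\end{equation}
The functions $F$ and $\rho^2v^2$ are locally Lipschitz in $\rho$, and almost everywhere
\begin{equation}\label{eq:energy}
F_\rho=v\,u_\rho,\qquad(\rho^2v^2)_\rho=-2\rho F_\rho .
\end{equation}
\end{lemma}

\begin{proof}
The expression $u+\rho l'(u)$ is increasing in $u$ and nondecreasing in $\rho$. This gives the monotonicity and the bounds on $v$. If $v=0$, then $u=x$ and $l'(x)=0$. The difference in \eqref{eq:lip} equals $\rho_2v(\rho_2,x)-\rho_1v(\rho_1,x)$, and $v(\rho_2,x)\le v(\rho_1,x)$. The remaining claims follow from $\rho^2v^2=(x-u)^2$ and the chain rule.
\end{proof}

\begin{definition}
The loss $l$ is \emph{secular} if, for every $m$ and every $\bs x\in\R^m$, there is a measure $\mu$ on $(0,\infty)$ such that
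\begin{equation}\label{eq:sec}
H'(\rho)=-2\int\frac{d\mu(t)}{(\rho+t)^3}\qquad(\rho>0).
\end{equation}
\end{definition}

We use the derivative in order to include losses that are unbounded below. If $l$ is bounded below, \eqref{eq:sec} says that $H(\rho)=\int(\rho+t)^{-2}d\mu(t)+\text{constant}$, as in \eqref{eq:TR}.

\subsection{Preliminaries on Operator Monotone Functions}

A function $f:(0,\infty)\to\R$ is \textit{operator monotone} if $0\prec A\preceq B$ implies $f(A)\preceq f(B)$ for Hermitian matrices of every size. This property is preserved by sums and by finite pointwise limits. If $-f$ is operator monotone, then so is $f(c/w)$ for $c>0$. The logarithm is operator monotone, and $w^p$ with $p>0$ is operator monotone exactly when $p\le1$.

\begin{theorem}[\citealp{Lo}; see \citealp{SSV}]\label{thm:loewner}
A function $f:(0,\infty)\to\R$ is operator monotone if and only if it continues holomorphically to $D_1$ with $\im f\ge0$ on $D_1^+$. This holds if and only if
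\begin{equation}\label{eq:loewner}
f(w)=b_0+b_1w+\int_{[0,\infty)}\Big(\frac1{1+t}-\frac1{w+t}\Big)d\kappa(t),
\end{equation}
where $b_0\in\R$, $b_1\ge0$ and $\int(1+t)^{-2}d\kappa<\infty$. If $f\ge0$ and $-f$ is operator monotone, then $f(w)=b+\int_{[0,\infty)}(w+t)^{-1}d\sigma(t)$ for some $b\ge0$ and some measure $\sigma$.
\end{theorem}

\subsection{Preliminaries on Separate Analyticity and Quadrature}

We need the following case of the cross theorem. It requires neither continuity nor boundedness.

\begin{theorem}[\citealp{Si}; see \citealp{JP}, Chapter 5]\label{thm:cross}
Let $D,G\subset\C$ be domains, and let $E\subset D$ and $I\subset G$ be nondegenerate compact real intervals. Let $f$ be defined on $X=(D\times I)\cup(E\times G)$. Suppose that $f(\cdot,x)$ is holomorphic on $D$ for each $x\in I$, and that $f(\rho,\cdot)$ is holomorphic on $G$ for each $\rho\in E$. Then $f$ extends holomorphically to an open neighborhood of $X$ in $\C^2$.
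\end{theorem}

\begin{theorem}[Gauss--Radau rules; see \citealp{GM}, Chapter 6]\label{thm:radau}
Let $n=2k+1$, let $e\in\{0,1\}$, and let $\nu$ be a finite measure on $(0,1)$ that is not carried by $k$ points. There is a unique measure $\nu_e$, carried by $e$ and $k$ points $\tau_j\in(0,1)$, whose moments of orders $0,\dots,n-1$ are those of $\nu$. For each $f\in C^n[0,1]$, there is $\xi\in[0,1]$ such that
\[
\int f\,d\nu-\int f\,d\nu_e=\frac{f^{(n)}(\xi)}{n!}\int(\tau-e)\prod_{j=1}^k(\tau-\tau_j)^2\,d\nu(\tau).
\]
\end{theorem}

A measure $\nu$ carried by $k$ points is determined by these moments. In that case we set $\nu_e=\nu$.

\section{Analytic Continuation of the Multiplier Equation}\label{sec:cont}

In this section, we determine the sectors to which $H$ continues. Since $H$ is a sum over scenarios, it is enough to consider $F$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $0<\gamma\le1$. The following are equivalent.
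\begin{itemize}
\item[(a)] For every $x\in\R$, the function $F(\cdot,x)$ continues holomorphically from $(0,\infty)$ to $D_\gamma$.
\item[(b)] For every $x\in\R$, the functions $r\mapsto-u(r^\gamma,x)$ and $r\mapsto-v(r^\gamma,x)$ are operator monotone.
\item[(c)] The map $l':J\to(0,\infty)$ is a bijection, and for its inverse $h$, the function $w\mapsto h(w^\gamma)$ is operator monotone.
\end{itemize}
\end{theorem}

The main step is the passage from (a) to (b), which we carry out first.

\subsection{Characteristics in Complex Time}

For smooth $l$, it is classical that $v$ solves the inviscid Burgers equation with time $\rho$ and initial datum $l'$. Complex-time singularities of this equation have been studied in fluid dynamics; see \citet{RFH}. Our first lemma shows that the equation holds throughout $D_\gamma\times J$, although (a) assumes no regularity in $x$.

\begin{lemma}\label{lem:burgers}
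Suppose (a) holds. For each $x\in J$, the function $v(\cdot,x)$ continues holomorphically to $D_\gamma$. The continuation is jointly real-analytic on $D_\gamma\times J$ and satisfies
\begin{equation}\label{eq:burgers}
v_\rho+v\,v_x=0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, for each $x$ the function
\[
V(\rho,x)=\rho^{-2}\Big(v(1,x)^2-2\int_1^\rho rF_\rho(r,x)\,dr\Big)
\]
is a holomorphic continuation of $v(\cdot,x)^2$ to $D_\gamma$. In particular, $v(\cdot,x)$ is positive and real-analytic on $(0,\infty)$ for $x\in J$.

Fix $x_0\in J$ and put $Y=v(\cdot,x_0)$. Consider the equation
\begin{equation}\label{eq:implicit}
x=x_0+(\rho-r)Y(r).
\end{equation}
At $\rho=r=1$, the derivative of its right side in $r$ is $-Y(1)\ne0$. Hence it defines a holomorphic function $r(\rho,x)$ near $(1,x_0)$, which is real at real points. At such points, \eqref{eq:implicit} says that $u(r,x_0)+\rho\,l'(u(r,x_0))=x$. Therefore $v(\rho,x)=Y(r(\rho,x))$, and $v$ extends holomorphically to a bidisc $U\times G$ centered at $(1,x_0)$. Differentiating \eqref{eq:implicit} gives $r_\rho=-Y(r)\,r_x$, so \eqref{eq:burgers} holds on this bidisc.

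Choose compact real intervals $E\subset U\cap(0,\infty)$ and $I\subset G\cap J$ with $1$ and $x_0$ in their interiors. By Theorem~\ref{thm:cross}, $V$ extends holomorphically to a neighborhood of $D_\gamma\times I$. Define
\[
\tilde v(\rho,x)=v(1,x)-\frac12\int_1^\rho V_x(r,x)\,dr,
\]
integrating along the segment. This function is holomorphic near every point of $D_\gamma\times I$. On $E\times I$ we have $V_x=2vv_x=-2v_\rho$, so $\tilde v=v$ there. For each $x$ in the interior of $I$, the identity theorem in $\rho$ now shows that $\tilde v(\cdot,x)$ continues $v(\cdot,x)$ and that \eqref{eq:burgers} holds on $D_\gamma$. Continuations are unique, so the functions obtained from different $x_0$ agree.
\end{proof}

The next lemma produces the sign conditions. A value of $v$ with the wrong argument would be carried along a characteristic to a positive time, where $v$ is real.

\begin{lemma}\label{lem:sign}
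Suppose (a) holds. Then $\im v\le0\le\im(\rho v)$ on $D_\gamma^+\times J$.
\end{lemma}

\begin{proof}
\textit{Step 1: transport.} Let $c=v(\rho_0,x_0)$, and let $\zeta\in\C$ satisfy $\zeta c\in\R$. For $s\ge0$, put $g(s)=v(\rho_0+s\zeta,\,x_0+s\zeta c)$, for as long as the argument remains in $D_\gamma\times J$. By \eqref{eq:burgers},
\[
g'=\zeta(v_\rho+cv_x)=-\zeta v_x\cdot(g-c).
\]
This is a linear differential equation for $g-c$ with zero initial value, so $g\equiv c$. If $c=0$, the choice $\zeta=1-\rho_0$ gives $v(1,x_0)=0$, contrary to Lemma~\ref{lem:basic}. Thus $v$ has no zeros on $D_\gamma\times J$.

Now let $\rho_0\in D_\gamma^+$, and suppose that $\im c$ and $\im(\rho_0c)$ are nonzero and have the same sign. Put
\[
\rho_1=\frac{\im(\rho_0c)}{\im c}>0,\qquad\zeta=\rho_1-\rho_0,\qquad\delta=\zeta c=\frac{|c|^2\,\im\rho_0}{\im c}\in\R .
\]
The segment $K=[\rho_0,\rho_1]$ lies in $D_\gamma$. If $x_0+\delta\in J$, transport gives $c=v(\rho_1,x_0+\delta)\in\R$, a contradiction. Hence
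\begin{equation}\label{eq:exit}
a>-\infty\quad\text{and}\quad x_0+\delta\le a .
\end{equation}
In particular $\delta<0$. So $\im v$ and $\im(\rho v)$ are never both positive on $D_\gamma^+\times J$.

\textit{Step 2: a uniform bound.} Fix $x\in J$. Since $v(\cdot,x)$ has no zeros, it has a holomorphic logarithm on $D_\gamma$ that is real on $(0,\infty)$. On the connected set $D_\gamma^+\cup(0,\infty)$, write
\[
\theta=\im\log v,\qquad\varphi=\arg\rho,\qquad\chi=\theta-\frac{\pi-\varphi}{2}.
\]
We have $\chi=-\pi/2$ on $(0,\infty)$. At a point of $D_\gamma^+$ with $\chi\in2\pi\mathbb Z$, both $\sin\theta$ and $\sin(\theta+\varphi)$ would equal $\cos(\varphi/2)>0$, which Step 1 excludes. Thus $-2\pi<\chi<0$. By reflection, $|\im\log v|<2\pi$ on $D_\gamma$, so $v^{1/4}$ has positive real part. Holomorphic functions on $D_\gamma$ with positive real part and value $1$ at $1$ are uniformly bounded on compact sets. Hence each compact $K\subset D_\gamma$ has a constant $C_K$ such that
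\begin{equation}\label{eq:harnack}
|v(\rho,x)|\le C_K\,v(1,x)\le C_K\,l'(x)\qquad(\rho\in K,\ x\in J).
\end{equation}

\textit{Step 3: the signs.} Suppose that \eqref{eq:exit} occurs, and let $s_1\in(0,1]$ satisfy $x_0+s_1\delta=a$. Transport and \eqref{eq:harnack} give $|c|\le C_K\,l'(x_0+s\delta)$ for $0\le s<s_1$. The right side tends to $C_K\,l'(a)=0$ as $s\uparrow s_1$, although $c\ne0$. Therefore
\[
\sin\theta\,\sin(\theta+\varphi)\le0\quad\text{on }D_\gamma^+ .
\]
This excludes $\chi=-\pi$, so $-\pi<\chi<0$, that is, $|\theta+\varphi/2|<\pi/2$. It follows that
\[
\sin(\theta+\varphi)-\sin\theta=2\cos(\theta+\varphi/2)\sin(\varphi/2)>0 .
\]
The last two displays give $\sin\theta\le0\le\sin(\theta+\varphi)$.
\end{proof}

\subsection{Proof of the Continuation Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $x\notin J$, we have $u\equiv x$ and $v\equiv0$. So (a) and (b) need only be checked for $x\in J$.

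\textit{(a)$\Leftrightarrow$(b).} Since $u=x-\rho v$, Lemmas~\ref{lem:burgers} and~\ref{lem:sign} and Theorem~\ref{thm:loewner} show that (a) implies (b). Under (b), both $u$ and $v$ continue to $D_\gamma$. Hence so does $F_\rho=vu_\rho$, and so does $F$.

\textit{(b)$\Rightarrow$(c).} Suppose that $l'=c>0$ on a nondegenerate interval $[u_1,u_2]$, and let $x>u_2$. Then $v(\rho,x)=c$ whenever $x-\rho c\in[u_1,u_2]$. By analyticity, $v(\cdot,x)\equiv c$, so $l'=c$ on $(-\infty,x)$. As $x$ is arbitrary, $l$ is affine, which is excluded. Thus $l'$ is strictly increasing on $J$.

For $x>0$, the functions
\[
U^x(w)=u(x/w^\gamma,x),\qquad Y^x(w)=v(x/w^\gamma,x)
\]
are operator monotone by (b). By \eqref{eq:prox}, they satisfy
\[
U^x=x\,(1-Y^x/w^\gamma),\qquad Y^x=l'(U^x).
\]
Let $\ell_-=\inf l'$ and $\ell_+=\sup l'$, so that $0\le\ell_-<\ell_+\le\infty$. Fix $w$, and let $c\in[\ell_-,\ell_+]$ be the limit of $Y^x(w)$ along a sequence $x\to\infty$. If $c>w^\gamma$, then $U^x(w)\to-\infty$ along this sequence, and $c=\ell_-$. If $c<w^\gamma$, then $U^x(w)\to\infty$, and $c=\ell_+$. Consequently,
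\[
\lim_{x\to\infty}Y^x(w)=\min\{\max\{w^\gamma,\ell_-\},\ell_+\}.
\]
This limit is operator monotone, hence analytic. It equals $w^\gamma$ on an interval, and therefore everywhere. Thus $\ell_-=0$ and $\ell_+=\infty$, and $l':J\to(0,\infty)$ is a homeomorphism. Finally, $U^x(w)=h(Y^x(w))\to h(w^\gamma)$, so $h(w^\gamma)$ is operator monotone.

\textit{(c)$\Rightarrow$(b).} Fix $x\in J$. For $\rho>0$, the number $v(\rho,x)$ is the positive zero of the increasing function $z\mapsto\rho z+h(z)-x$. By \eqref{eq:loewner}, $h(w^\gamma)$ is a pointwise limit of functions $f_N$ of that form with $b_1>0$ and finitely supported $\kappa$. Put $h_N(z)=f_N(z^{1/\gamma})$. Since $h(0+)=a<x$, we have $h_N(0+)<x$ for large $N$. Then
\[
\Phi(z;\rho)=\rho z+h_N(z)-x
\]
has a unique positive zero $v_N(\rho)$ for each $\rho>0$. This zero is simple, $v_N'(\rho)<0$, and $v_N(\rho)\to v(\rho,x)$ by monotonicity.

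We count the zeros of $\Phi(\cdot;\rho)$ in $\Sigma=\{-\gamma\pi<\arg z<0\}$ for $\rho\in D_\gamma^+$. On $\Sigma$ we have $\im h_N<0$. So each such zero satisfies $\im(\rho z)>0$, that is,
\begin{equation}\label{eq:wedge}
-\arg\rho<\arg z<0 .
\end{equation}
While $\rho$ stays in a compact subset of $D_\gamma^+\cup(0,\infty)$, these zeros stay away from the ray $\arg z=-\gamma\pi$, by \eqref{eq:wedge}. They stay away from $0$, because $f_N$ is rational and $f_N(0+)<x$. They stay bounded, because $\Phi=\rho z+b_1z^{1/\gamma}+O(1)$ at infinity, and $\rho+b_1\ne0$ in the case $\gamma=1$. Moreover, $\Phi$ has no positive zero when $\im\rho>0$. By Rouch\'e's theorem, the number of zeros in $\Sigma$, with multiplicity, is constant on $D_\gamma^+$.

As $\rho\in D_\gamma^+$ tends to a point $\rho_0>0$, \eqref{eq:wedge} forces these zeros to approach $v_N(\rho_0)$. There is exactly one zero near that point, and it lies in $\Sigma$ because $v_N'(\rho_0)<0$. Hence the number of zeros is one. This simple zero depends holomorphically on $\rho$. Together with its reflection, it continues $v_N$ to $D_\gamma$, with $\im v_N<0<\im(\rho v_N)$ on $D_\gamma^+$. By Theorem~\ref{thm:loewner}, the functions $-v_N(r^\gamma)$ and $r^\gamma v_N(r^\gamma)-x$ are operator monotone. Letting $N\to\infty$ gives (b).
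\end{proof}

\section{Secular Losses}\label{sec:secular}

We now answer the question posed in the introduction, and then compute the sector of continuation for several standard losses.

\subsection{Characterization}

\begin{theorem}\label{thm:secular}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(i)] The loss $l$ is secular.
\item[(ii)] For $m=1$ and every $x\in\R$, the function $H$ continues holomorphically to $\C\setminus(-\infty,0]$.
\item[(iii)] The map $l':J\to(0,\infty)$ is a bijection with an operator monotone inverse.
\end{itemize}
\end{theorem}

\begin{proof}
The integral in \eqref{eq:sec} is holomorphic on $D_1$, so (i) implies (ii). Theorem~\ref{thm:main} with $\gamma=1$ shows that (ii) and (iii) are equivalent.

Assume (iii), and fix $x\in J$. By Theorems~\ref{thm:main} and~\ref{thm:loewner},
\[
v(\rho,x)=b+\int\frac{d\sigma(t)}{\rho+t}.
\]
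If $b>0$, then $\rho b\le\rho v=x-h(v)\le x-h(b)$ for all $\rho>0$, which is impossible. So $b=0$. The identity
\[
\frac1{(\rho+t_1)(\rho+t_2)}=\int_0^1\frac{ds}{(\rho+st_1+(1-s)t_2)^2}
\]
gives $v^2=\int(\rho+t)^{-2}d\omega(t)$, where $\omega$ is the image of $d\sigma(t_1)\,d\sigma(t_2)\,ds$ under $t=st_1+(1-s)t_2$. By \eqref{eq:energy},
\[
F_\rho=-\frac1{2\rho}\,\frac{d}{d\rho}\int\frac{\rho^2\,d\omega(t)}{(\rho+t)^2}=-\int\frac{t\,d\omega(t)}{(\rho+t)^3}.
\]
This is \eqref{eq:sec} for one scenario, with $d\mu=\frac t2\,d\omega$. Scenarios outside $J$ contribute constants, and summing over the scenarios proves (i).
\end{proof}

Thus the secular losses are obtained by taking for $(l')^{-1}$ any function \eqref{eq:loewner} that is unbounded above. Since $(l')^{-1}$ is the derivative of the conjugate of $l$, the class is closed under infimal convolution, the operation that describes optimal sharing of a loss.

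The implication from (ii) to (i) also shows that the definition cannot be usefully weakened. Suppose that for every input, $H'$ is an absolutely convergent integral of $(\rho+t)^{-q}$ over $t\ge0$, with any exponent $q$ and any \emph{signed} measure. Then (ii) holds, so $H'$ also has a representation \eqref{eq:sec} with a positive measure.

\begin{remark}
The theorem has a geometric reading. Let $l$ be secular with $\inf l=0$, and fix $\bs x$. Since $v\to0$ as $\rho\to\infty$, we have $L(\bs u(\rho))\to0$. Integrating \eqref{eq:sec} and \eqref{eq:energy} gives
\[
L(\bs u(\rho))=\int\frac{d\mu(t)}{(\rho+t)^2},\qquad\|\bs x-\bs u(\rho)\|^2=\int\frac{2\rho^2\,d\mu(t)}{t(\rho+t)^2}.
\]
On $L^2(\mu)$, let $Q(z)=\frac12\int(z(t)/\sqrt t-\sqrt2/t)^2d\mu(t)$. The minimizer of $\frac12\|z\|^2+\rho Q(z)$ is $z(t)=\sqrt{2/t}\,\rho/(\rho+t)$, and the two integrals above are its values of $Q(z)$ and $\|z\|^2$. Therefore the distance from $\bs x$ to $\mathcal Z$ equals the distance from the origin to the quadratic sublevel set $\{Q\le m\lambda\}$, for all $\lambda>0$ at once.
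\end{remark}

\subsection{Common Loss Functions}

Let $\gamma(l)$ be the supremum of those $\gamma\in(0,1]$ for which the conditions of Theorem~\ref{thm:main} hold, with $\gamma(l)=0$ if there are none. A positive supremum is attained, by (a). Hence $l$ is secular exactly when $\gamma(l)=1$.

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item If $l(u)=e^{\beta u}$ with $\beta>0$, then $\gamma(l)=1$.
\item If $l(u)=\eta^{-1}(u_+)^\eta$ with $\eta>1$, then $\gamma(l)=\min\{1,\eta-1\}$.
\item If $l(u)=e^{\beta_1u}+e^{\beta_2u}$ with $0<\beta_1<\beta_2$, then $\gamma(l)=\min\{1,\beta_1/(\beta_2-\beta_1)\}$.
\item If $l$ is Lipschitz or $\inf l'>0$, then $\gamma(l)=0$. Examples are $\log(1+e^u)$ and $u+e^u$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check condition (c). In case 1, $h(w^\gamma)$ is an increasing affine function of $\log w$. In case 2, it is $w^{\gamma/(\eta-1)}$. In case 4, $l'$ does not map onto $(0,\infty)$.

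In case 3, put $p=\beta_2/\beta_1$. Condition (c) is unchanged by increasing affine changes of $u$ and by positive scalings of $l$. So we may take $l'(u)=e^u+e^{pu}$. With $y=e^{u/\gamma}$, the relation $w^\gamma=l'(u)$ becomes
\[
w=y\,(1+y^{\gamma(p-1)})^{1/\gamma}.
\]
If $\gamma(p-1)\le1$, the right side is $y$ times finitely many positive operator monotone factors. The product theorem of \citet{Uc} states that the increasing bijections of $[0,\infty)$ with operator monotone inverse are stable under multiplication by such factors. Hence $y$ is an operator monotone function of $w$, and so is $h(w^\gamma)=\gamma\log y$.

Conversely, suppose that (c) holds and $\psi=\pi/(p-1)<\gamma\pi$. Then $h$ is holomorphic on $D_\gamma$. For large $C$, the function $l'$ maps the half-strip $\{\operatorname{Re}u<-C,\ |\im u|\le\psi\}$ into $D_\gamma$, so $h(l'(u))=u$ there. For every $s<0$,
\[
l'(s+i\psi)=e^{i\psi}(e^s-e^{ps})\in D_\gamma .
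\]
Thus $h(l'(s+i\psi))=s+i\psi$ for all $s<0$, by analytic continuation. This is impossible, because $e^s-e^{ps}$ is not injective on $(-\infty,0)$.
\end{proof}

In particular, every loss in the experiments of \citet{XLJ} is secular, and the exponent $\eta=2$ is the exact threshold among power losses.

\section{A Bracketing Method of Arbitrary Order}\label{sec:alg}

In this section, $l$ is secular and $\bs x\notin\mathcal Z$. We adapt the quadrature bounds that \citet{GvM} developed for quadratic constraints. The measure $\mu$ need not be computed, because the derivatives of $H$ supply the required moments. Combining bisection on a logarithmic scale with a fast local step is an idea of \citet{Ye}.

\subsection{Two-Sided Models}

Fix $\rho_0>0$ and an odd integer $n=2k+1$. Write $\rho=\rho_0(1+s)$ with $s>-1$. Let $\nu$ be the image of the finite measure $2\rho_0(\rho_0+t)^{-3}d\mu(t)$ under $\tau=\rho_0/(\rho_0+t)\in(0,1)$. Then \eqref{eq:sec} becomes
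\begin{equation}\label{eq:g}
H(\rho)=H(\rho_0)-\int_0^sg(r)\,dr,\qquad g(r)=\int\frac{d\nu(\tau)}{(1+\tau r)^3}.
\end{equation}
Differentiation at $s=0$ gives the moments
\begin{equation}\label{eq:moments}
M_j=\int\tau^j\,d\nu(\tau)=\frac{2(-\rho_0)^{j+1}H^{(j+1)}(\rho_0)}{(j+2)!}.
\end{equation}
Here $M_0>0$, since $H$ is not constant. By \eqref{eq:loewner}, $h'>0$, so $l$ is analytic on $J$ and $u_\rho=-l'(u)/(1+\rho l''(u))$. Once $\bs u(\rho_0)$ is known, $M_0,\dots,M_{n-1}$ therefore cost $O(m)$ arithmetic operations and evaluations of derivatives of $l$, for fixed $n$.

These moments determine the rules $\nu_0$ and $\nu_1$ of Theorem~\ref{thm:radau}. Define $(g^-,H^-)$ and $(g^+,H^+)$ by \eqref{eq:g}, with $\nu$ replaced by $\nu_0$ and $\nu_1$, respectively. The models $H^\pm$ are strictly decreasing rational functions. Each consists of a constant and at most $k+1$ further terms, whatever the value of $m$.

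\begin{lemma}\label{lem:models}
We have $H^-\le H\le H^+$ on $(0,\infty)$. Moreover, for $r>-1$,
\begin{equation}\label{eq:gap}
|g^+(r)-g^-(r)|\le c_nM_0\,|r|^n\max\{1,(1+r)^{-n-3}\},\qquad c_n=4^{1-n}\binom{n+2}{2}.
\end{equation}
\end{lemma}

\begin{proof}
For $f(\tau)=(1+\tau r)^{-3}$, we have
\[
\frac{f^{(n)}(\tau)}{n!}=\binom{n+2}{2}(-r)^n(1+\tau r)^{-n-3}.
\]
Since $n$ is odd, this has the sign of $-r$. Theorem~\ref{thm:radau} gives $rg^+(r)\le rg(r)\le rg^-(r)$. Integration proves the first claim for both signs of $s$.

The polynomial of degree less than $n$ that interpolates $f$ at the Chebyshev nodes of $[0,1]$ has error at most $2^{1-2n}\max|f^{(n)}|/n!$. The two rules give it the same integral, and each has mass $M_0$. This proves \eqref{eq:gap}.
\end{proof}

\subsection{Algorithm and Convergence Results}

Let $\bar u$ satisfy $l(\bar u)=\lambda$. An initial bracket for $\rho^*$ is
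\begin{equation}\label{eq:init}
\rho_L=\frac{L(\bs x)-m\lambda}{\|\nabla L(\bs x)\|^2},\qquad\rho_U=\frac{\max_ix_i-\bar u}{l'(\bar u)}.
\end{equation}
Indeed, $|H'|\le\|\nabla L(\bs x)\|^2$ by Lemma~\ref{lem:basic}, and every component of $\bs u(\rho_U)$ is at most $\bar u$. Algorithm~\ref{alg} shrinks this bracket with the two models. As in \citet{XLJ}, the analysis treats the scalar subproblems as solved exactly.

\begin{algorithm}[ht]
\caption{Gauss--Radau Bracketing Method for Projection onto $\mathcal Z$}\label{alg}
\DontPrintSemicolon
\textbf{Input:} $\bs x\notin\mathcal Z$, an odd integer $n\ge1$, and a tolerance $\epsilon\in(0,1/2]$.\;
\textbf{Initialize:} Define $[\rho_L,\rho_U]$ by \eqref{eq:init}.\;
\While{$\log(\rho_U/\rho_L)>\epsilon$}{
Set $\rho_0=\sqrt{\rho_L\rho_U}$ and compute $\bs u(\rho_0)$.\;
Form $H^-$ and $H^+$ from $H(\rho_0)$ and the moments $M_0,\dots,M_{n-1}$ in \eqref{eq:moments}.\;
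Replace $[\rho_L,\rho_U]$ by $\{\rho\in[\rho_L,\rho_U]:H^-(\rho)\le0\le H^+(\rho)\}$.\;
}
\Return $\hat{\bs u}=\bs u(\rho_U)$.\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $l$ be secular. Every bracket of Algorithm~\ref{alg} contains $\rho^*$. If $d$ and $d'$ are the values of $\log(\rho_U/\rho_L)$ before and after an iteration, then
\begin{equation}\label{eq:contract}
d'\le\min\{d/2,\ d^{\,n+1}\}.
\end{equation}
Hence, with $d_0$ the initial value, the number of iterations is at most
\[
\lceil\log_2\max\{1,2d_0\}\rceil+\lceil\log_{n+1}\log_2(1/\epsilon)\rceil .
\]
The output belongs to $\mathcal Z$ and satisfies $0\le u_i^*-\hat u_i\le(e^\epsilon-1)(x_i-u_i^*)$ for every $i$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:models}, the new bracket is an interval containing $\rho^*$. The models are strictly decreasing and agree at $\rho_0$. So the new bracket lies on one side of $\rho_0$, and $d'\le d/2$.

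Let $s_1\le s_2$ be its endpoints in the variable $s$, and regard $H^\pm$ as functions of $s$. Since $H^-(s_1)\le0\le H^+(s_2)$,
\[
d'\min_{s_1\le r\le s_2}(1+r)g^+(r)\ \le\ \int_{s_1}^{s_2}g^+(r)\,dr\ \le\ H^+(s_1)-H^-(s_1).
\]
Put $q=e^{d/2}-1$. If $s_1\ge0$, the minimum is at least $M_0e^{-d}$. By \eqref{eq:gap}, the right side is then at most $c_nM_0q^{n+1}/(n+1)$. If $s_2\le0$, the minimum is at least $M_0e^{-d/2}$. The substitution $y=-r/(1+r)$ then bounds the right side by
\[
c_nM_0\int_0^qy^n(1+y)\,dy\le c_nM_0\,e^{d/2}\,\frac{q^{n+1}}{n+1}.
\]
In both cases,
\[
d'\le\frac{n+2}{2\cdot4^{n-1}}\,e^d\,(e^{d/2}-1)^{n+1}.
\]
For $n=1$ and $d\le1/2$, we have $q\le0.57d$, so $d'\le\frac32e^{1/2}(0.57)^2d^2<d^2$. For $n\ge3$ and $d\le1$, we have $q\le d$, so $d'\le\frac{5e}{32}d^{n+1}<d^{n+1}$. In the remaining cases, $d/2\le d^{n+1}$. This proves \eqref{eq:contract}.

The first term in the iteration count brings $d$ down to $1/2$. After $j$ further iterations, $d\le2^{-(n+1)^j}$, which gives the second term. The output is feasible because $\rho_U\ge\rho^*$. Finally, \eqref{eq:lip} gives
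\[
0\le u_i^*-\hat u_i\le(\rho_U-\rho^*)\,v(\rho^*,x_i)=(\rho_U/\rho^*-1)(x_i-u_i^*).\qedhere
\]
\end{proof}

\begin{remark}
For $n=1$, the model $H^-$ is the tangent line, and its root is the Newton iterate of \citet{XLJ}. This iterate needs a safeguard when it starts to the right of $\rho^*$, even for convex $H$. For example, take $l(u)=\frac12(u_+)^2$, $m=1$, $x=2$ and $\lambda=3/2$. Then $H(\rho)=2(1+\rho)^{-2}-3/2$, and Newton's method maps $\rho=1$ to $\rho=-1$, where \eqref{eq:prox} has no solution. The bracket prevents this.
\end{remark}

\begin{remark}
The two curvature hypotheses of \citet{XLJ} are the first two moment inequalities for $\nu$, namely $0\le M_1\le M_0$. To see this, let $l$ be $C^3$ on $J$, take $m=1$, and put $P=1+\rho l''(u)$. Differentiating $H'=-(l')^2/P$ gives
\[
H''=\frac{(l')^2}{P^3}\Big(3l''+\rho\big(3(l'')^2-l'l'''\big)\Big),\qquad
-3H'-\rho H''=\frac{(l')^2}{P^3}\big(3P+\rho^2l'l'''\big).
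\]
Every pair $(\rho,u)\in(0,\infty)\times J$ arises from some $x$. So $0\le M_1\le M_0$ holds for all inputs and all $\rho_0$ exactly when $0\le l'l'''\le3(l'')^2$ on $J$. These two conditions do not make a loss secular: $e^u+e^{3u}$ satisfies both, but has $\gamma(l)=1/2$ by Corollary~\ref{cor:examples}.

The full family of moment conditions does characterize secular losses among those analytic on $J$. Suppose that for each $x\in J$ there is a $\rho_0$ at which every initial segment of the derivative expressions in \eqref{eq:moments} consists of moments of a measure on $[0,1]$. A weak limit of these measures matches all the moments. Comparing Taylor series gives \eqref{eq:g} near $s=0$, and hence condition (ii) of Theorem~\ref{thm:secular}. So, among such losses, the quadrature models exist at all orders only in the secular case.
\end{remark}

\section{Conclusion}

The multiplier equation of a UBSR projection is a secular equation for every input exactly when the marginal loss has an operator monotone inverse on $(0,\infty)$. The absence of nonreal singularities already forces this structure, and a version of the same criterion gives the largest sector of continuation for any loss. For secular losses, the structure yields certified projection methods of every even order. Our bounds concern exact arithmetic, and we have not tested which order is best in floating point. A further open question is the corresponding characterization for nonseparable constraints. There, a characteristic through a real input generally leaves $\R^m$ in every complex time direction, so the proof of Lemma~\ref{lem:sign} does not apply.

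\end{document}
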